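\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{On information structures and the transition to efficiency in Minority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider batch Minority Games in which each of $N$ agents observes its own signal about the state of the world. We prove that the long-run predictability is asymptotically given by an explicit variational formula. The joint law of the signals is arbitrary, provided that no signal value is too likely: probabilities at most $1/(16\ln N)$ suffice for Gaussian strategies, and probabilities $O(1/N)$ suffice for $\pm1$ strategies. The critical value $\alpha_c\simeq0.3374$ of the standard game turns out to govern all these games. The formula can vanish only if every $d$-dimensional space of bid patterns is visible to at least $d/\alpha_c$ agents. If this condition holds strictly, the formula does vanish for suitable trading volumes. We also study a game with one public signal and independent private signals. It has a phase that is efficient with respect to the public signal if and only if a positive fraction of the agents has no private information.
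\end{abstract}

\section{Introduction}

In the standard Minority Game (MG), $N$ agents react to a common signal with $P=\alpha N$ values \cite{book1,book2}. Replica and generating functional calculations show that the predictability $H$ of the total bid vanishes for $\alpha<\alpha_c\simeq0.3374$ and is positive above this value \cite{prl,hc}. A count of dimensions explains the transition. Efficiency imposes $P$ linear conditions, and only the agents who keep switching strategies are available to satisfy them \cite{continuum}.

Galla and De Martino \cite{GDM} tested this picture against heterogeneity in the learning rules. In three families of models they found that an efficient phase survives as long as a positive fraction of the agents uses the standard rule. All their agents receive the same signal. They closed by asking whether a different information structure can change the picture, and in particular what a few better informed agents can do.

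Special structures have been studied by non-rigorous methods. Challet, Marsili and Zhang considered privileged agents with a longer memory \cite{CMZ}. A related asset market with independent random binary signals was analysed in \cite{BMRZ,DG}. For a general structure the usual reduction to a few scalar order parameters is not available. Each agent acts in its own subspace of the functions on the state space, and these $N$ subspaces may overlap in any way.

Here we determine the predictability for general information structures in which every signal value has small probability. There are three results.
\begin{itemize}
\item Theorem~\ref{th:formula} shows that $H$ is asymptotically equal to the value $\cH$ of an explicit convex--concave problem. It covers Gaussian strategies, and $\pm1$ strategies under an additional norm bound. The number of states is unrestricted, and all agents may have different signals.
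\item Theorem~\ref{th:hall} turns the count of dimensions into a criterion. For $\cH=0$ it is necessary that every $d$-dimensional space of bid patterns be visible to at least $d/\alpha_c$ agents. With strict inequalities this is also sufficient, if the trading volumes may be chosen. In this sense no information structure improves on the constant of the standard game.
\item Theorem~\ref{th:private} gives the critical line of a game in which a fraction $1-q$ of the agents receive independent private signals besides the public one. Efficiency with respect to the public signal is possible exactly when $q>0$. The role of the optimal agents of \cite{GDM} is thus played by the \emph{less} informed ones.
\end{itemize}

Mathematically, $H$ is the value of a box-constrained least squares problem. For identically distributed Gaussian vectors such problems are solved by the convex Gaussian min--max theorem \cite{Gordon,Stojnic,TOH}, and we claim no novelty for that case. The extension in \cite{Akh} allows $k$ different covariances, at the cost of a factor $2^k$ in the probability bounds. Gaussian mixtures are treated in \cite{Lou}, and non-Gaussian designs in proportional dimension in \cite{Yaa,ZLTL}. In our problem $k$ may equal $N$ and the dimension may be exponential in $N$. We therefore replace the agents, one at a time, by solvable terms. The argument borrows from Lindeberg's method, from leave-one-out analysis \cite{EK} and from adaptive interpolation \cite{BM}. The volumes in Theorem~\ref{th:hall} are found by the scaling argument of Barthe and Forster \cite{Barthe,Forster}.

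\section{Definitions and general remarks on information structures}

The state of the world $\mu$ takes finitely many values, with probabilities $\pi_\mu>0$. Functions of $\mu$ form a Euclidean space with scalar product $x\cdot y=\sum_\mu\pi_\mu x^\mu y^\mu$. All norms, traces and transposes refer to this product.

An \emph{information structure} assigns to each agent $i=1,\dots,N$ a signal $k_i(\mu)$. We write $\delta$ for the largest probability of an event $\{k_i=k\}$, over all $i$ and $k$. Agent $i$ has a trading volume $w_i\in(0,1]$, equal to $1$ unless stated otherwise, and two strategies $s=\pm1$. In state $\mu$, strategy $s$ bids $w_i\,a^s_{i,k_i(\mu)}$. The entries $a^{\pm}_{ik}$ are independent, and are either all standard Gaussian or all uniform on $\{-1,1\}$.

Put $e_{ik}=w_i\mathbf 1\{k_i=k\}/\sqrt2$. The bid of strategy $s$ is then the vector $\omega_i+s\xi_i$, where
\[
\omega_i=\sum_k\frac{a^+_{ik}+a^-_{ik}}{\sqrt2}\,e_{ik},\qquad
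\xi_i=\sum_k\frac{a^+_{ik}-a^-_{ik}}{\sqrt2}\,e_{ik}.
\]
Both vectors have covariance
\[
C_i=\sum_ke_{ik}e_{ik}^T,\qquad \tr C_i\le1,\qquad \|C_i\|\le\delta .
\]
The range $V_i$ of $C_i$ consists of the functions of $k_i$. We work in the space of bid patterns $V=V_1+\dots+V_N$, whose dimension we call $D$. On $V$ the operator $\Gamma_0=\sum_iC_i$ is invertible. In the standard game $D=P$ and $C_i=I/(2P)$.

For $m\in[-1,1]^N$ let $B(m)=\sum_i(\omega_i+m_i\xi_i)$. Up to a choice of units for the scores, the batch dynamics is
\begin{equation}\label{eq:dyn}
q_i(t+1)=q_i(t)-\xi_i\cdot B(s(t)),\qquad s_i(t)=\sgn q_i(t),
\end{equation}
with ties broken arbitrarily. The total bid is $A(t)=B(s(t))/\sqrt N$. The predictability is $H=\sum_\mu\pi_\mu\langle A|\mu\rangle^2$, where the brackets denote the time average, taken at fixed $N$. We call a sequence of games \emph{efficient} if $H\to0$ in probability. We call it \emph{inefficient} if $H$ exceeds a positive constant with probability tending to one.

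The minimisation of $H$ by the agents is familiar from \cite{prl,continuum}. Blackwell's approachability argument \cite{Blackwell} proves it in the present generality.

\begin{lemma}\label{lem:dyn}
For all strategies and initial scores, the time average of $B(s(t))$ converges to the point of least norm in $B([-1,1]^N)$. Hence $NH=\min_m|B(m)|^2$.
\end{lemma}

\begin{proof}
Let $B^*=B(m^*)$ be that point, and put $B_t=B(s(t))$ and $Y_t=\sum_{t'<t}B_{t'}$. Since $\xi_i\cdot Y_t=q_i(0)-q_i(t)$ and $(s_i(t)-m_i^*)q_i(t)\ge0$, we have
\[
Y_t\cdot(B_t-B^*)\le2\sum_i|q_i(0)|.
\]
Convexity gives $B^*\cdot(B_t-B^*)\ge0$. Thus $|Y_t-tB^*|^2$ increases by at most $4\sum_i|q_i(0)|+\max_m|B(m)-B^*|^2$ per step, and $Y_t/t\to B^*$.
\end{proof}

One scalar function will be needed. For a standard Gaussian $h$ and $Q\in[0,1]$, let
\[
b(Q)=\max\{\E[h\,m(h)]:\ |m|\le1,\ \E\,m(h)^2=Q\}.
\]
Then $b(Q)^2\le Q$ and $b(1)^2=2/\pi$. For $0<Q<1$ the maximiser is $h/\theta$ clipped to $[-1,1]$, because this function maximises $hm-\theta m^2/2$ pointwise. The threshold $\theta$ decreases with $Q$. We have $b'=\theta/2$, and integration by parts gives $b=\mathbb P(|h|<\theta)/\theta$. Hence $(b^2)'=\mathbb P(|h|<\theta)$, and $b^2$ is concave. Define
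\begin{equation}\label{eq:ac}
\alpha_c=\max_{0\le Q\le1}\frac{b(Q)^2}{1+Q}=0.3374\ldots
\end{equation}
The maximiser $Q_c$ satisfies $\alpha_c=\operatorname{erf}(\theta/\sqrt2)=\theta^2(1+Q_c)$. These are the usual equations for the critical point \cite{prl,hc}.

\section{Minority Games with agent-specific signals}

For $Q\in[0,1]^N$ and $\rho\in(0,\infty)^N$, put
\[
\Gamma(Q)=\sum_i(1+Q_i)C_i,\qquad X(\rho)=\sum_i\frac{C_i}{\rho_i},\qquad R(\rho)=(I+X(\rho))^{-1},
\]
and
\begin{equation}\label{eq:F}
\cF(Q,\rho)=\tr[\Gamma(Q)R(\rho)]-\sum_i\rho_i\,b(Q_i)^2,\qquad
\cH=\frac1N\min_Q\sup_\rho\cF(Q,\rho).
\end{equation}
Here $Q_i$ plays the part of the persistent correlation of agent $i$, and the operator $X$ takes the place of the scalar susceptibility.

\begin{theorem}\label{th:formula}
Let $N\to\infty$ along any sequence of information structures and volumes. Assume one of the following.
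\begin{itemize}
\item[\rm(G)] The entries are Gaussian and $\delta\le1/(16\ln N)$.
\item[\rm(B)] The entries are $\pm1$ or Gaussian, $\delta\to0$, and $\|\Gamma_0\|$ stays bounded.
\end{itemize}
Then $\E|H-\cH|\to0$.
\end{theorem}

Since $\|\Gamma_0\|\le N\delta$, condition (B) holds whenever $\delta=O(1/N)$, as in the standard game. The rest of this section proves the theorem.

\paragraph{Preliminaries.}
Let $\nu_\varepsilon$ be the law of $\sqrt{1-\varepsilon}\,\sigma+\sqrt\varepsilon\,g$, where $\sigma$ is a random sign, $g$ is an independent standard Gaussian and $0<\varepsilon\le1$. It is enough to treat entries of law $\nu_\varepsilon$ for fixed $\varepsilon$.

Indeed, $\varepsilon=1$ is the Gaussian case. In the $\pm1$ case, passing to $\nu_\varepsilon$ changes $B(m)$ into $\sqrt{1-\varepsilon}\,B(m)+\sqrt\varepsilon\,B^{g}(m)$, where $B^g$ has Gaussian entries. At a vertex of the cube, $|B^g(m)|$ has mean at most $\sqrt{2N}$ and is a $\sqrt{2\|\Gamma_0\|}$-Lipschitz function of the entries. Gaussian concentration and a union bound over the vertices give $\E\max_m|B^g(m)|^2=O(N)$ under (B). So $H$ changes by $O(\sqrt\varepsilon)$ in $L^1$, while $\cH$ is unchanged.

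From now on $c$ denotes constants that depend only on $\varepsilon$ and, under (B), on the bound for $\|\Gamma_0\|$. Besides Gaussian concentration \cite{BLM} and Sion's minimax theorem \cite{Sion}, we use two facts.

First, if $p$ is the density of $\nu_\varepsilon$, its Stein kernel $T(a)=p(a)^{-1}\int_a^\infty yp(y)\,dy$ satisfies $0\le T\le c$, by the usual bound on Gaussian tails. One has $\E T=1$ and
\begin{equation}\label{eq:stein}
\E[af(a)]=\E[T(a)f'(a)],\qquad \Var f(a)\le\E[T(a)f'(a)^2];
\end{equation}
see \cite{Saumard}. By tensorisation, functions of independent variables of law $\nu_\varepsilon$ or $\nu_1$ obey the Poincar\'e inequality $\Var f\le c\,\E|\nabla f|^2$. For Gaussian variables the constant is $1$.

Second, for a standard Gaussian vector $g$ and a Lipschitz vector field $f$, the second order Stein formula \cite[Theorem 2.1]{BZ} states that
\begin{equation}\label{eq:stein2}
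\E\,(g\cdot f-\operatorname{div}f)^2=\E|f|^2+\E\tr[(\nabla f)^2].
\end{equation}

\paragraph{The variational problem.}
The identity
\begin{equation}\label{eq:R}
x\cdot R(\rho)x=\min_{y_1,\dots,y_N}\Big\{\Big|x-\sum_iC_i^{1/2}y_i\Big|^2+\sum_i\rho_i|y_i|^2\Big\}
\end{equation}
shows that $R$ is increasing and concave in $\rho$. So $\cF$ is convex in $Q$ and concave in $\rho$, and the two extrema in (\ref{eq:F}) commute.

\begin{lemma}\label{lem:box}
For $0<\lambda<1$ we have $\max_{\rho\in[\lambda,3]^N}\min_Q\cF\ge N\cH-\lambda N$.
\end{lemma}

\begin{proof}
Adding $\lambda$ to every $\rho_i$ lowers $\cF$ by at most $\lambda N$. It therefore suffices to show, for each $L>3$, that a saddle point $(Q,\rho)$ on $[0,1]^N\times[\lambda,L]^N$ has all $\rho_i\le3$.

Let $\rho_i$ be the largest coordinate, and suppose that $\rho_i>\lambda$. Then $\partial\cF/\partial\rho_i\ge0$ and $\Gamma\preceq2\rho_iX$, so
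\[
\rho_i^2b(Q_i)^2\le\tr(C_iR\Gamma R)\le2\rho_i\|RXR\|\le\rho_i/2 .
\]
Comparing $Q_i$ with the value $1$, and using $\tr(C_iR)\le1$, gives $\rho_ib(Q_i)^2\ge2\rho_i/\pi-1$. The two bounds imply $\rho_i\le3\pi/4$.
\end{proof}

\paragraph{Regularised games.}
Put
\[
\Phi=\tfrac12NH=\min_m\max_u\big[B(m)\cdot u-\tfrac12|u|^2\big].
\]
Fix a small $\lambda>0$, and write $v_j(u)=u\cdot C_ju$ and $|u|_\lambda^2=|u|^2+\lambda\,u\cdot\Gamma_0u$.

We consider systems in which a set $J$ of agents is present and a disjoint set $J'$ has been replaced. A replaced agent contributes a Gaussian field and a quadratic term, with deterministic parameters $Q_j\in[0,1]$ and $\rho_j\ge\lambda/2$. With independent standard Gaussian vectors $g_0,g_j$ in $V$, set
\[
z=(\lambda\Gamma_0)^{1/2}g_0+\sum_{j\in J'}\sqrt{1+Q_j}\,C_j^{1/2}g_j .
\]
For an external field $x\in V$, define on $[-1,1]^J\times V$
\begin{align*}
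\cL(m,u)={}&(x+z)\cdot u-\frac12|u|_\lambda^2-\sum_{j\in J'}\frac{v_j(u)}{2\rho_j}\\
&+\sum_{j\in J}\Big[(\omega_j+m_j\xi_j)\cdot u-\frac\lambda2(1-m_j^2)\big(1+v_j(u)\big)\Big].
\end{align*}
This function is strongly convex in $m$ and strongly concave in $u$. Let $W(x)$ be its saddle value, and let $u(x)=\nabla W(x)$ be the optimal $u$. Put $u_0=u(0)$. The vector $G$ collects all the randomness: $g_0$, the $g_j$ with $j\in J'$, and the entries of the agents in $J$. The factor $1+v_j(u)$ is there to make the following bound uniform in the information structure.

\begin{lemma}\label{lem:lip}
The vector $u(x)$ is $1$-Lipschitz in $x$ and $2\lambda^{-1/2}$-Lipschitz in $G$.
\end{lemma}

\begin{proof}
Let $(m,u)$ and $(m',u')$ be the saddle points of $\cL$ and $\cL'$ for two sets of data. We write $\Delta$ for unprimed minus primed quantities. Strong convexity and concavity give
\begin{align*}
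\cL(m',u)-\cL(m,u')&\ge\tfrac12|\Delta u|_\lambda^2+\tfrac\lambda2\sum_{j\in J}v_j(u)(\Delta m_j)^2,\\
\cL'(m,u')-\cL'(m',u)&\ge\tfrac12|\Delta u|_\lambda^2 .
\end{align*}
The left sides add up to
\[
\Big(\Delta x+\Delta z+\sum_{j\in J}(\Delta\omega_j+m_j\Delta\xi_j)\Big)\cdot\Delta u-\sum_{j\in J}\Delta m_j\,\Delta\xi_j\cdot u .
\]
By Cauchy--Schwarz the first term is at most $|\Delta x||\Delta u|+|\Delta G|(3\,\Delta u\cdot\Gamma_0\Delta u)^{1/2}$. If $G_j$ denotes the entries of agent $j$, then $|\Delta\xi_j\cdot u|\le|\Delta G_j|\sqrt{v_j(u)}$. So the second term is at most $\frac\lambda2\sum_jv_j(u)(\Delta m_j)^2+|\Delta G|^2/(2\lambda)$. Hence
\[
|\Delta u|_\lambda^2\le\big(|\Delta x|+\sqrt{3/\lambda}\,|\Delta G|\big)|\Delta u|_\lambda+|\Delta G|^2/(2\lambda).
\]
Setting $\Delta G=0$ or $\Delta x=0$ gives the two claims.
\end{proof}

The symmetry $G\to-G$ shows that $\E u_0=0$. Apply the Poincar\'e inequality to $e\cdot u_0$, to its square, and to $\sqrt{v_i(u_0)}$. For every fixed vector $e$ and every $i$, this gives
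\begin{equation}\label{eq:mom}
\E(e\cdot u_0)^4\le\frac{c|e|^4}{\lambda^2},\qquad
\E v_i(u_0)\le\frac c\lambda,\qquad
\Var\sqrt{v_i(u_0)}\le\frac{c\delta}\lambda .
\end{equation}

\paragraph{The response to one agent.}
Fix $i\notin J\cup J'$, and write $C=C_i$ and $v=v_i$. Below, $o(1)$ denotes a quantity whose $L^1$ norm tends to zero with $\delta$ at fixed $\lambda$ and $\varepsilon$, uniformly in all other data. Constants $c_\lambda$ may also depend on $\lambda$.

\begin{lemma}\label{lem:resp}
There is a deterministic number $\tau$, depending on the system and on $C$, with the following property. Let $x=\sum_la_le_l$, where the $a_l$ have law $\nu_\varepsilon$ or $\nu_1$ and are independent of each other and of $G$. Suppose that the $e_l$ are deterministic and $\sum_le_le_l^T=sC$ with $0\le s\le2$. Then
\[
W(x)=W(0)+x\cdot u_0+\tau s/2+o(1).
\]
\end{lemma}

\begin{proof}
We have $W(x)-W(0)-x\cdot u_0=\int_0^1x\cdot d_t\,dt$, where $d_t=u(tx)-u_0$ and $|d_t|\le|x|$. It is enough to prove that $x\cdot d_t=ts\tau+o(1)$ uniformly in $t$. Put $\kappa=\sqrt\delta$, and let $\Pi$ be the spectral projection of $\Gamma_0$ for the eigenvalues above $\kappa$. We treat $y=(I-\Pi)x$ and $\Pi x$ separately.

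\emph{Small eigenvalues.} Up to terms linear in $u$, $\min_m\cL$ equals $-|u|^2/2-\varphi(u)$, where
\begin{gather*}
\varphi=\frac\lambda2\,u\cdot\Gamma_0u+\sum_{j\in J'}\frac{v_j}{2\rho_j}+\sum_{j\in J}\varphi_j,\\
\varphi_j(u)=\max_{|m|\le1}\Big[-m\,\xi_j\cdot u+\frac\lambda2(1-m^2)(1+v_j(u))\Big].
\end{gather*}
Each $\varphi_j$ is convex with locally Lipschitz gradient. With $m$ the maximiser, almost everywhere
\[
\nabla^2\varphi_j=\lambda(1-m^2)C_j+\mathbf 1_{|m|<1}\frac{(\xi_j+2\lambda mC_ju)(\xi_j+2\lambda mC_ju)^T}{\lambda(1+v_j)} .
\]
Since $C_juu^TC_j\preceq v_jC_j$, this is at most $2\xi_j\xi_j^T/\lambda+9\lambda C_j$. Therefore
\[
0\preceq\nabla^2\varphi\preceq\cM:=\frac2\lambda\sum_{j\in J}\xi_j\xi_j^T+\frac{12}\lambda\Gamma_0 .
\]
Stationarity in $u$ gives
\[
tx-d_t=\nabla\varphi(u(tx))-\nabla\varphi(u_0)=\cM'd_t
\]
for some symmetric $\cM'$ with $0\preceq\cM'\preceq\cM$. (Mollify $\varphi$, integrate its Hessian along the segment, and pass to a limit.) Also $d_t\cdot\cM'd_t=d_t\cdot(tx-d_t)\le|x|^2$. By Cauchy--Schwarz,
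\[
\big|y\cdot d_t-t|y|^2\big|\le(y\cdot\cM y)^{1/2}|x|.
\]
As $y$ is independent of $\cM$, we have $\E\,y\cdot\cM y\le28\kappa/\lambda$. The Poincar\'e inequality gives $\Var|y|^2\le c\delta$. Thus
\begin{equation}\label{eq:low}
y\cdot d_t=ts\tr[(I-\Pi)C]+o(1).
\end{equation}

\emph{Large eigenvalues.} Let $S=\Pi x\cdot d_t$, and let $\E_a$ denote the average over the $a_l$. The gradient of $S$ in $x$ has norm at most $2|x|$, so its variance given $G$ is at most $c\delta$. By (\ref{eq:stein}),
\begin{equation}\label{eq:S}
S=t\,\E_a\tr[\Pi\tilde C\,\nabla u(tx)]+o(1),\qquad
\tilde C=\sum_lT(a_l)e_le_l^T\preceq cC .
\end{equation}
Here $\nabla u$ is the Hessian of $W$, which is symmetric and has norm at most one. It exists almost surely, because $tx$ enters only through $tx+(\lambda\Gamma_0)^{1/2}g_0$, and the second summand has a density on $V$.

Now condition on everything except $g_0$, and apply (\ref{eq:stein2}) to
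\[
f(g_0)=(\lambda\Gamma_0)^{-1/2}\Pi\tilde Cu(tx).
\]
The Jacobian of $f$ is similar to $\Pi\tilde C\nabla u(tx)$. So $\operatorname{div}f$ is the trace in (\ref{eq:S}), and $\tr[(\nabla f)^2]\le\tr\tilde C^2\le c\delta$. Moreover $|f|^2\le c\delta\,v(u(tx))/(\lambda\kappa)$ and $v(u(tx))\le2v(u_0)+2\delta|x|^2$. With $\hat g=\Pi(\lambda\Gamma_0)^{-1/2}g_0$, it follows from (\ref{eq:mom}) that
\[
\tr[\Pi\tilde C\,\nabla u(tx)]=\hat g\cdot\tilde Cu(tx)+o(1).
\]
We simplify the right side in three steps.
\begin{enumerate}
\item Since $\E|\tilde C\hat g|^2\le c\delta/(\lambda\kappa)$, we may replace $u(tx)$ by $u_0$.
\item Given $G$, the sum $\hat g\cdot\tilde Cu_0=\sum_lT(a_l)(e_l\cdot\hat g)(e_l\cdot u_0)$ has independent terms and mean $s\,\hat g\cdot Cu_0$. By (\ref{eq:mom}) its expected conditional variance is at most $c_\lambda\kappa^{-1}\sum_l|e_l|^4$. Since $\sum_l|e_l|^4\le\tr(sC)^2\le4\delta$, we may replace the sum by its mean.
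\item The Poincar\'e inequality and Lemma~\ref{lem:lip} give
\[
\Var(\hat g\cdot Cu_0)\le c\,\frac{\E|Cu_0|^2}{\lambda\kappa}+\frac c\lambda\,\E|C\hat g|^2\le c_\lambda\frac\delta\kappa .
\]
\end{enumerate}
Since $\delta/\kappa\to0$, we obtain $S=ts\,\E[\hat g\cdot Cu_0]+o(1)$. Together with (\ref{eq:low}), this proves the lemma with $\tau=\tr[(I-\Pi)C]+\E[\hat g\cdot Cu_0]$.
\end{proof}

\paragraph{Replacing the agents.}
We compare the two ways of adding $i$ to the system. Let $W_\chi(x)$ be the saddle value after subtracting $\chi v(u)/2$ from $\cL$, where $0\le\chi\le2/\lambda$. Then
\[
0\le W_\chi(x)-W(x)+\tfrac12\chi\,v(u(x))\le\tfrac12\chi^2|Cu(x)|^2\le\tfrac12\chi^2\delta\,v(u(x)).
\]
The first inequality follows by evaluating at $u(x)$. For the second, bound $v$ below by its tangent at $u(x)$ and use the strong concavity of $\min_m\cL$.

Put $r=\E\sqrt{v(u_0)}$, so that $r\le c/\sqrt\lambda$. We have $|\sqrt{v(u(x))}-\sqrt{v(u_0)}|\le\sqrt\delta\,|x|$. By (\ref{eq:mom}), for the fields $x$ used below,
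\begin{equation}\label{eq:chi}
W_\chi(x)=W(x)-\chi r^2/2+o(1).
\end{equation}

Suppose first that $i$ joins $J'$ with parameters $(Q,\rho)$. This means $x=\sqrt{1+Q}\,C^{1/2}g_i$ and $\chi=1/\rho$. By Lemma~\ref{lem:resp} and (\ref{eq:chi}), the quantity $2\E W(0)$ changes by
\begin{equation}\label{eq:Dp}
\Delta'(Q,\rho)=\tau(1+Q)-r^2/\rho+o(1).
\end{equation}

Suppose next that $i$ joins $J$. The new saddle value is
\[
\min_{|m|\le1}\big[W_{\lambda(1-m^2)}(\omega_i+m\xi_i)-\tfrac\lambda2(1-m^2)\big].
\]
For fixed $m$, Lemma~\ref{lem:resp} applies with $s=1+m^2$. The remainder $W(x)-W(0)-x\cdot u_0$ lies between $0$ and $|x|^2/2$, which shows that $\tau$ is bounded for small $\delta$. It is also Lipschitz in $m$ with constant $|\xi_i|(|\omega_i|+|\xi_i|)$, whose mean is at most $2$. Approximation on a finite grid therefore makes the error uniform in $m$. The error in (\ref{eq:chi}) is uniform as well.

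The term $\omega_i\cdot u_0$ does not depend on $m$ and has mean zero. What remains is a Lipschitz function of $\xi_i\cdot u_0$. Given $G$, this variable is a sum of independent terms with total variance $v(u_0)$. By Lindeberg's argument its Wasserstein distance from $\sqrt{v(u_0)}\,h$ is at most $c(\sum_k|e_{ik}\cdot u_0|^3)^{1/3}$. This is $o(1)$ by (\ref{eq:mom}), since $\sum_k|e_{ik}|^3\le\sqrt\delta$. Thus $2\E W(0)$ changes by
\begin{equation}\label{eq:D}
\Delta=\E_h\min_{|m|\le1}\big[2rhm+\tau(1+m^2)-\lambda(1-m^2)(1+r^2)\big]+o(1).
\end{equation}

We draw two conclusions from (\ref{eq:Dp}) and (\ref{eq:D}). Given $Q$, insert in (\ref{eq:D}) the negative of the maximiser defining $b=b(Q)$. Choose $\rho=(r+\lambda)/(b+\lambda)$, which is at least $\lambda/2$. Since $r^2/\rho+\rho b^2\le2br+\lambda(r+1)$,
\begin{equation}\label{eq:up}
\Delta\le\Delta'(Q,\rho)-\rho\,b(Q)^2+c\sqrt\lambda+o(1).
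\end{equation}

Given instead $\rho\in[\lambda,3]$, choose $Q=\E\,m(h)^2$, where $m(h)$ is the minimiser in (\ref{eq:D}). Since $\lambda r^2\le c\sqrt\lambda\,r$, we have
\[
\Delta\ge\tau(1+Q)-2\big(b(Q)+c\sqrt\lambda\big)r-\lambda-o(1).
\]
The inequality $2\beta r\le r^2/\rho+\rho\beta^2$, with $\beta=b(Q)+c\sqrt\lambda$, now yields
\begin{equation}\label{eq:down}
\Delta\ge\Delta'(Q,\rho)-\rho\,b(Q)^2-c\sqrt\lambda-o(1).
\end{equation}
In both cases the parameter we choose is deterministic, so the step can be repeated.

Let $\Phi_\lambda$ be the value $W(0)$ when all agents are in $J$. Move the agents from $J$ to $J'$ one at a time. The final problem is quadratic, with
\[
2\E W(0)=\tr\big[(\Gamma(Q)+\lambda\Gamma_0)(I+\lambda\Gamma_0+X(\rho))^{-1}\big].
\]
This is at most $\tr(\Gamma R)+\lambda N$. If all $\rho_i\le3$, then $\lambda\Gamma_0\preceq3\lambda X$, and it is at least $\tr(\Gamma R)-6\lambda N$.

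Sum (\ref{eq:up}) with $Q$ fixed at the minimiser in (\ref{eq:F}). Sum (\ref{eq:down}) with $\rho$ fixed at the maximiser in Lemma~\ref{lem:box}. Together these give $|2\E\Phi_\lambda-N\cH|\le c\sqrt\lambda N+o(N)$. Finally $|\nabla_G\Phi_\lambda|^2\le3\sum_jv_j(u_0)$, so that $\Var\Phi_\lambda\le cN/\lambda$. Hence
\begin{equation}\label{eq:reg}
\E|2\Phi_\lambda-N\cH|\le c\sqrt\lambda\,N+o(N).
\end{equation}

\paragraph{Removing the regularisation.}
When all agents are in $J$, we have $\E|z|^2\le\lambda N$ and $2\Phi_\lambda\le\min_m|z+B(m)|^2$. Thus $\E(\Phi_\lambda-\Phi)_+\le c\sqrt\lambda N$. It remains to show that
\begin{equation}\label{eq:dereg}
\E\Phi\le\E\Phi_\lambda+c\lambda^{1/4}N+o(N).
\end{equation}
Theorem~\ref{th:formula} then follows from (\ref{eq:reg}), on letting $N\to\infty$ and afterwards $\lambda\to0$.

At the saddle point $(m,u)$, stationarity reads
\begin{equation}\label{eq:stat}
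z+B(m)=u+\sum_j\lambda_jC_ju,\qquad \lambda_j=\lambda(2-m_j^2).
\end{equation}
Substituting this in $\cL$ gives $|u|^2\le2\Phi_\lambda+\lambda N$. In particular $\E|u|^2\le cN$. Under (B) the sum in (\ref{eq:stat}) has norm at most $2\lambda\|\Gamma_0\||u|$, and (\ref{eq:dereg}) follows.

Under (G) that sum may be large, and we cancel it by a small change of $m$. Put $\eta=\lambda^{1/4}$, which we may assume to be below $1/8$. Write
\[
\xi_j=\sqrt{1-\eta^2}\,\xi_j'+\eta\,\xi_j'',
\]
where $\xi_j'$, $\xi_j''$ and $\omega_j$ are independent Gaussian vectors of covariance $C_j$. Let $(m,u)$ now be the saddle point of the regularised game built from the $\xi_j'$. Its value has the same law as $\Phi_\lambda$.

By Lemma~\ref{lem:lip}, $\sqrt{v_j(u)}$ is $2\sqrt{\delta/\lambda}$-Lipschitz and has mean at most $2/\sqrt\lambda$. So the event
\[
\mathcal E=\Big\{\max_j\sqrt{v_j(u)}\le3/\sqrt\lambda\Big\}
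\]
fails with probability at most $Ne^{-1/(8\delta)}\le1/N$. On $\mathcal E$, put $\zeta=(1-8\eta)\sqrt{1-\eta^2}$ and
\[
\tilde m_j=(1-8\eta)m_j-\beta_j\sgn(\xi_j''\cdot u),\qquad
\beta_j=\frac{\zeta\lambda_j}\eta\sqrt{\frac{\pi v_j(u)}2}\le8\eta .
\]
Then $|\tilde m_j|\le1$. Let $\E''$ denote the average over the $\xi_j''$. When $v_j(u)>0$,
\[
\E''[\xi_j''\sgn(\xi_j''\cdot u)]=\sqrt{2/\pi}\;C_ju/\sqrt{v_j(u)} .
\]
Therefore $\E''[\tilde m_j\xi_j]=\zeta(m_j\xi_j'-\lambda_jC_ju)$, and this also holds when $v_j(u)=0$. By (\ref{eq:stat}),
\[
\E''B(\tilde m)=(1-\zeta)\sum_j\omega_j+\zeta(u-z).
\]
The vectors $\tilde m_j\xi_j$ are conditionally independent, and $|\tilde m_j\xi_j-\zeta m_j\xi_j'|\le\eta|\xi_j''|+8\eta|\xi_j|$. Their conditional variances thus have expected sum at most $c\eta^2N$. Consequently
\[
\E\big[|B(\tilde m)|^2\mathbf 1_{\mathcal E}\big]\le\E|u|^2+c\eta N .
\]
Outside $\mathcal E$ take $\tilde m=0$, which contributes $O(\sqrt N)$ by Cauchy--Schwarz. This proves (\ref{eq:dereg}) and Theorem~\ref{th:formula}. \qed

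\section{Minority Games with heterogeneous information shares}

We now ask when $\cH$ vanishes. Say that a subspace $U\subset V$ is \emph{visible} to agent $i$ if it is not orthogonal to $V_i$. Let $n(U)$ be the number of agents to whom $U$ is visible. Define the \emph{information share} of agent $i$ by
\[
\ell_i=\tr(C_i\Gamma_0^{-1}),\qquad\text{so that}\quad\sum_i\ell_i=D .
\]
These are the block leverage scores of least squares theory. In the standard game they all equal $\alpha$.

\begin{theorem}\label{th:hall}
The following statements hold for every $N$ and every information structure.
\begin{itemize}
\item[\rm(a)] If $U\subset V$ and $e\cdot\Gamma_0e\ge\gamma|e|^2$ on $U$, with $\gamma>0$, then
\[
N\cH\ge\gamma\Big(\sqrt{\dim U}-\sqrt{\alpha_c\,n(U)}\Big)_+^2 .
\]
In particular, whatever the volumes, $\cH=0$ requires
\begin{equation}\label{eq:hall}
\dim U\le\alpha_c\,n(U)\qquad\text{for all }U\subset V,
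\end{equation}
and hence $D\le\alpha_cN$.
\item[\rm(b)] If $\ell_i\le\alpha_c$ for all $i$, then $\cH=0$.
\item[\rm(c)] If (\ref{eq:hall}) is strict for all $U\ne0$, there are volumes $w_i\in(0,1]$ for which all $\ell_i\le\alpha_c$.
\end{itemize}
\end{theorem}

Condition (\ref{eq:hall}) has the form of Rado's condition for independent transversals \cite{Rado}, with each agent counting for $\alpha_c$ of a dimension.

\begin{proof}
(a) Let $\Pi$ be the orthogonal projection on $U$. Projecting the first term of (\ref{eq:R}) on $U$ can only decrease it. Hence
\[
\tr(\Gamma R)\ge\tr\big[\Pi\Gamma\Pi\,(I+\Pi X\Pi)^{-1}\big].
\]
Given $Q$ and $t>0$, take $\rho_i=t/(1+Q_i)$ if $U$ is visible to $i$, and let the other $\rho_i$ tend to zero. Then $\Pi X\Pi=\Pi\Gamma\Pi/t$, and (\ref{eq:ac}) gives
\[
\sup_\rho\cF(Q,\rho)\ge\frac{\gamma t}{\gamma+t}\dim U-t\,\alpha_c\,n(U).
\]
Optimising over $t$ proves the bound.

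(b) Choosing $y_i=C_i^{1/2}\Gamma_0^{-1}x$ in (\ref{eq:R}) shows that $\tr(\Gamma_0R)\le\sum_i\rho_i\ell_i$. With all $Q_i=Q_c$ we get
\[
\cF\le(1+Q_c)\sum_i\rho_i(\ell_i-\alpha_c)\le0 .
\]
The limit $\rho\to0$ shows that $\cH\ge0$ always.

(c) Let $C_i$ refer to unit volumes. For $x\in(-\infty,0]^N$ put
\[
\psi(x)=\ln\det\Big(\sum_ie^{x_i}C_i\Big)-\alpha_c\sum_ix_i .
\]
Then $\partial_i\psi=\ell_i-\alpha_c$, where the shares are computed with $w_i^2=e^{x_i}$. At a minimiser all these derivatives are nonpositive. So we need only show that $\psi$ tends to infinity with $|x|$.

Write $t_i=-x_i$. For $s\ge0$, let $U_s$ be the orthogonal complement in $V$ of the sum of the $V_i$ with $t_i\le s$. Go through the agents in order of increasing $t_i$, and select a basis of $V$ greedily from their vectors $e_{ik}$. Exactly $\dim U_s$ of the selected vectors belong to agents with $t_i>s$. Keeping only the selected vectors in the determinant gives
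\[
\psi(x)\ge\int_0^{\max_it_i}\big(\alpha_c\,\#\{i:t_i>s\}-\dim U_s\big)\,ds-\text{const}.
\]
The constant does not depend on $x$, as there are finitely many possible bases. The space $U_s$ is visible only to agents with $t_i>s$, so the integrand is positive. It takes finitely many possible values, and is therefore bounded below by a positive number.
\end{proof}

Under (G) or (B), a sequence of games is thus efficient if all shares are at most $\alpha_c$. It is inefficient if the mean share $D/N$ has lower limit above $\alpha_c$ and the spectrum of $\Gamma_0$ stays away from zero. When a symmetry makes all shares equal, these two statements locate the transition.

For example, let the state be a uniformly random ring of $L$ bits. Let each agent see $M\le L/2$ consecutive bits, with $N/L$ agents at each position. The characters supported in a window form a basis of $V$ that diagonalises $\Gamma_0$. Hence $D=1+L2^{M-1}$ and $\Gamma_0\succeq2^{-M-1}(N/L)I$. Suppose that the strategies are Gaussian, $2^M\ge16\ln N$ and $L2^{M-1}/N\to\alpha$. Then the game is efficient for $\alpha<\alpha_c$ and inefficient for $\alpha>\alpha_c$. The relevant count is $D$, although there are $2^L$ states.

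With finitely many types of agents, the volumes in (c) can be chosen independently of the size of the system. Let the state be a pair $(\mu,\vartheta)$. Here $\mu$ is uniform on $P$ values, and $\vartheta$ is independent of $\mu$ with a fixed law on a finite set. For each of finitely many types $a$, let $\lceil n_aP\rceil$ agents observe $\mu$ and a fixed signal $k_a(\vartheta)$, where $n_a>0$. Let $\hat V_a$ be the space of functions of $k_a$. For $U\subset\sum_a\hat V_a$, let $\hat n(U)$ be the sum of the $n_a$ over the types to which $U$ is visible.

\begin{corollary}\label{cor:types}
Let $P\to\infty$, with $\pm1$ or Gaussian strategies. If $\dim U<\alpha_c\hat n(U)$ for every $U\ne0$, there are fixed volumes $w_a>0$ for which the game is efficient. If $\dim U>\alpha_c\hat n(U)$ for some $U$, the game is inefficient for all volumes bounded away from zero.
\end{corollary}

\begin{proof}
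We have $\delta\le1/P$, so (B) holds. An agent of type $a$ and volume $w$ has covariance $w^2\hat C_a\otimes I/P$, with $\hat C_a$ fixed. Repeat the proof of (c) with $\sum_i$ replaced by $\sum_an_a$. It gives volumes such that
\[
w_a^2\tr\Big[\hat C_a\Big(\sum_{a'}n_{a'}w_{a'}^2\hat C_{a'}\Big)^{-1}\Big]\le\alpha_c .
\]
The left side bounds the share of an agent of type $a$, so (b) applies. For the second statement, apply (a) to $U\otimes\mathbb R^P$.
\end{proof}

This determines how a group of insiders affects efficiency. Changing the signals of $o(\sqrt N)$ agents in any way changes $\sqrt H$ by $o(1)$, by Lemma~\ref{lem:dyn} and the triangle inequality. A single agent or a finite group therefore cannot move the transition.

A small positive fraction of insiders, on the other hand, destroys efficiency. Start from the standard game with $P=\alpha N$, and let a fraction $q>0$ of the agents share an additional independent signal with $K\ge2$ values. Corollary~\ref{cor:types} shows that suitable volumes give efficiency if
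\[
K\alpha<\alpha_c\qquad\text{and}\qquad(K-1)\alpha<q\,\alpha_c .
\]
If either inequality is strictly reversed, no fixed positive volumes do. The second condition says that the insiders must be numerous enough to cancel the patterns that their own bids create.

\section{Minority Game with private information}

One may also ask for efficiency with respect to public information alone. Let all agents observe a public signal $\mu$, uniform on $P=\alpha N$ values. A fraction $q\in[0,1]$ of them, called \emph{uninformed}, observe nothing else. Each remaining agent also observes a private signal, uniform on $K\ge2$ values. All signals are independent, all volumes equal one, and everybody uses the rule (\ref{eq:dyn}). Let
\[
H_{\rm pub}=\frac1P\sum_\mu\langle A|\mu\rangle^2,
\]
where the average now also runs over the private signals.

\begin{theorem}\label{th:private}
Fix $\alpha>0$, $q$ and $K$, and let $N\to\infty$ with $\pm1$ or Gaussian strategies. Put
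\begin{equation}\label{eq:line}
\alpha_c(q)=\max_{0\le Q\le1}\frac{q^2\,b(Q)^2}{q(1+Q)+(1-q)/K}.
\end{equation}
If $\alpha<\alpha_c(q)$, then $H_{\rm pub}\to0$ in probability. If $\alpha>\alpha_c(q)$, then $H_{\rm pub}$ exceeds a positive constant with probability tending to one. In particular, a phase with $H_{\rm pub}\to0$ exists if and only if $q>0$.
\end{theorem}

\begin{proof}
Condition (B) holds. Let $E_0$ be the space of functions of $\mu$. For an informed agent $V_i=E_0\oplus E_i$, where the spaces $E_i$ are mutually orthogonal and have dimension $(K-1)P$. On $V_i$ we have $C_i=I/(2PK)$. Put $\sigma=(K-1)/(2K)$, and write $\sum'$ and $\sum''$ for sums over uninformed and informed agents. Then
\[
\cF=\frac{r_0}2\Big[{\sum}'(1+Q_i)+\frac1K{\sum}''(1+Q_i)\Big]
+\sigma{\sum}''\frac{1+Q_i}{1+(2PK\rho_i)^{-1}}-\sum_i\rho_ib(Q_i)^2,
\]
where
\[
\frac1{r_0}=1+\frac1{2P}\Big({\sum}'\frac1{\rho_i}+\frac1K{\sum}''\frac1{\rho_i}\Big).
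\]
Let $m$ minimise $|B(m)|$. For an informed agent, the components of $\omega_i$ and $\xi_i$ in $E_i$ have squared norms $\sigma+o(1)$ and scalar product $o(1)$ in $L^1$, by the law of large numbers. Thus
\begin{equation}\label{eq:split}
H=H_{\rm pub}+(1-q)\sigma+\frac\sigma N{\sum}''m_i^2+o(1).
\end{equation}

Suppose that $\alpha<\alpha_c(q)$. Give the informed agents $Q_i=0$, and the others the maximiser of (\ref{eq:line}). The inequality between harmonic and arithmetic means gives $r_0\le2P(qN)^{-2}\sum'\rho_i$. Hence $\cF\le(1-q)\sigma N$ for all $\rho$. Theorem~\ref{th:formula} and (\ref{eq:split}) then force $H_{\rm pub}\to0$.

Suppose that $\alpha>\alpha_c(q)$. Take $\rho_i=\sigma/2$ for the informed agents and $\rho_i=t$ for the others. If $q>0$, the bound $b(Q)^2\le Q$ and (\ref{eq:line}) give, uniformly in $Q$ and for small $t$,
\[
\frac\cF N\ge(1-q)\sigma+\Big(\frac{r_0}2-\frac{t\alpha_c(q)}q\Big)\Big(q+\frac{1-q}K\Big)-o(1).
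\]
The first bracket is positive for small $t$, because $r_0=2\alpha t/q+O(t^2)$. If $q=0$, the same bound holds without the term containing $t$, and $r_0$ is a positive constant. In both cases $H-(1-q)\sigma$ exceeds a positive constant with probability tending to one.

It remains to show that part of this excess is public. Multiplying the $m_i$ of all informed agents by a common factor below one cannot decrease $|B(m)|$. Differentiating at one gives
\[
\sigma{\sum}''m_i^2\le\sqrt{NH_{\rm pub}}\;\|\Xi\|\Big({\sum}''m_i^2\Big)^{1/2}+o(N),
\]
where the columns of $\Xi$ are the components in $E_0$ of the informed agents' $\xi_i$. In an orthonormal basis, $\Xi$ has independent centred sub-Gaussian entries of scale $P^{-1/2}$. So $\|\Xi\|$ is bounded by a constant with probability tending to one \cite[Theorem 4.4.5]{Ver}. It follows that $N^{-1}\sum''m_i^2=O(H_{\rm pub})+o(1)$. By (\ref{eq:split}), $H_{\rm pub}$ stays away from zero.
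\end{proof}

If one formally puts $K=1$ in (\ref{eq:line}), the equations for the maximum become $\alpha=q\operatorname{erf}(\theta/\sqrt2)=\theta^2(1+qQ)$. These are the equations that the analysis of \cite{GDM} gives when a fraction $1-q$ of the agents has a negative impact correction. Equation (\ref{eq:split}) explains the agreement. Nobody else can offset the private part of an agent's bid, so it produces a cost proportional to $m_i^2$, just as a negative impact correction does. The informed agents consequently react only weakly to a small public imbalance, and its removal is left to the uninformed.

\section{Conclusions}

We have determined the asymptotic predictability of the batch MG for all information structures satisfying (G) or (B). The dimension count behind the standard transition survives, with the same constant $\alpha_c$, but it has to be made in every subspace of bid patterns. Information alone can also reproduce the scenario of \cite{GDM}. When all agents use the standard rule and private signals are independent, public efficiency requires a positive fraction of agents without such a signal.

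Several questions lie outside these results. We have proved that $H$ tends to zero in the efficient phase, but not that it vanishes exactly at finite $N$. We have not computed the volatility or the profit of an insider. For $\pm1$ strategies we needed a bound on $\|\Gamma_0\|$. Finally, signals with a bounded number of values, such as those of \cite{BMRZ,DG}, violate $\delta\to0$. We do not know whether condition (\ref{eq:hall}) remains asymptotically necessary for efficiency in that case.

\end{document}
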